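\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\Next}{\mathbf{X}}
\newcommand{\Ev}{\mathbf{F}}
\newcommand{\green}{\mathit{green}}
\newcommand{\test}{\mathit{test}}
\newcommand{\phr}{\textsc{phr}-grammar}

\title{Probabilistic regular graphs and the minimum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic regular graph is a Markov chain generated by a
deterministic graph grammar with weighted arcs. Bertrand and Morvan
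showed that, on these chains, qualitative PCTL is decidable, the
probability of an until formula between two colours can be compared
with any rational and hence approximated, and full PCTL is
undecidable. We give short proofs of the three statements, for
rational weights and finite out-degree. The positive results rest on
one observation: a function propagated down the grammar is harmonic
everywhere as soon as it is harmonic on each rule. No normal form is
needed, and vertices of infinite in-degree, which the original proofs
left aside, are covered.
\end{abstract}

\section{Introduction}

A program that mixes recursive calls with random choices gives rise to
a Markov chain with infinitely many states. To verify it, one needs a
finite description of the chain. Pushdown automata provide one.
Courcelle's deterministic graph grammars~\cite{Cou} provide another:
they generate the \emph{regular graphs}, which in finite degree have
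the same structure as pushdown graphs~\cite{Cau}.

Properties of such chains are commonly written in the logic
PCTL~\cite{HJ}. For probabilistic pushdown automata, Esparza,
Ku\v{c}era and Mayr~\cite{EKM} proved that its qualitative fragment is
decidable, and Br\'azdil, Ku\v{c}era and
Stra\v{z}ovsk\'y~\cite{BKS} that the full logic is not; see
also~\cite{BBFK}. Bertrand and Morvan~\cite[Theorems 3.2, 3.6 and
3.7]{BM} obtained the following counterparts for grammars. Throughout,
weights are rational and out-degrees are finite.
\begin{enumerate}
\item The vertices satisfying a qualitative PCTL formula can be
  effectively marked by a colour in the grammar.
\item For colours $V_1$ and $V_2$, the probability of $V_1\Until V_2$
  can be compared with any rational, and approximated to any precision.
\item Model checking for full PCTL is undecidable.
\end{enumerate}
The positive results of~\cite{EKM} and~\cite{BM} follow a common plan.
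The description is put in normal form. Paths are classified by the way
they cross levels, which yields two families of polynomial equations.
An induction on truncated paths, carried through these equations,
shows that the desired probabilities are the least solution
(\cite[Theorem 3.5]{EKM}, \cite[Theorem 3.4]{BM}). Further
constructions then give the sets of probability $0$ and of
probability~$1$. In~\cite{BM} the classification of paths assumes
finite degree, and infinite in-degree is proposed as future work.

In this paper we prove the three statements by reasoning on functions
instead of paths. A \emph{table} gives the value of a function at each
new vertex of a rule in terms of its values at the inputs of that
rule. Until probabilities are given by an affine table. Conversely, a
non-negative affine table that satisfies the one-step equations on each
rule defines a harmonic function on the whole graph. By the minimum
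principle, valid in any Markov chain, this function bounds the
probabilities from above. That is the entire proof of minimality, and
(2) follows by Tarski's theorem. Rounding the same table to three
values gives~(1), for both thresholds at once. There is no normal form,
no classification of paths and no polynomial system to write out and
analyse, and in-degrees play no role. For~(3) we use a grammar with one
recursive rule, in which a whole word is encoded by a single vertex.

The ingredients have earlier sources. Summarising a recursive component
by its exit probabilities, and deciding their properties in the theory
of the reals, come from~\cite{EKM} and from Etessami and
Yannakakis~\cite{EY}. Kobayashi, Dal Lago and Grellois~\cite{KDG} use
the same summaries for first-order functions. Tables are inherited
attributes in the sense of Knuth~\cite{Knu}. Recording finite
information about the context in the non-terminals is a standard
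device; see \cite[Lemma~2.5]{EKM} for stacks, and~\cite{PM} for
grammars generating families of finite graphs. Encoding Post's problem
by positional fractions goes back to Nasu, Honda and Claus
(see~\cite{Rot}), and our equality test, an average of two
complementary branches, is that of~\cite{BBFK,BM}. Our contribution is
the shorter route through these ideas, chiefly the proof of
Theorem~\ref{th:least}. We claim no complexity bounds.

Besides the strong Markov property, we use two results without proof.
The first-order theory of $(\mathbb{R},+,\times,\le)$ is
decidable~\cite{Tar}. Post's correspondence problem is
undecidable~\cite{Post}: given pairs $(\alpha_i,\beta_i)_{1\le i\le n}$
of non-empty words over two letters, one cannot decide whether
$\alpha_{i_1}\cdots\alpha_{i_m}=\beta_{i_1}\cdots\beta_{i_m}$ for some
non-empty sequence of indices.

\section{Regular graphs and probabilistic regular graphs}

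\subsection{Hypergraphs and graph grammars}

A \emph{hypergraph} over a ranked alphabet has a set of vertices and a
set of \emph{hyperarcs} $B\,y_1\cdots y_k$, where $k=\rho(B)$ is the
arity of the symbol $B$. We use \emph{terminal} symbols of arity $1$,
called \emph{colours}, and of arity $2$, which label \emph{arcs}. A
colour is identified with the set of vertices that carry it.

\begin{definition}
A \emph{grammar} consists of finite ranked alphabets of terminals and
non-terminals, a non-terminal $Z$ of arity $0$ called the \emph{axiom},
and, for each non-terminal $A$, a finite hypergraph $H_A$ called its
\emph{rule}. The rule $H_A$ has $\rho(A)$ distinguished vertices
$1,\dots,\rho(A)$, its \emph{inputs}. Its other vertices are
\emph{inner}.
\end{definition}

To rewrite a hyperarc $B\,y_1\cdots y_k$, replace it by $H_B$, with
input $i$ glued to $y_i$ and with fresh inner vertices. As
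in~\cite{BM}, gluing is injective, so the vertices of a non-terminal
hyperarc are pairwise distinct. Start from $H_A$ and keep rewriting all
non-terminal hyperarcs. The vertices, arcs and colours produced form a
graph $G_A$, and the grammar \emph{generates} $G_Z$. A \emph{colouring}
of a grammar is a grammar generating the same graph with additional
colours. We always discard the non-terminals that cannot be reached
from $Z$, and we regard different rules as having disjoint sets of
inner vertices.

\subsection{Basic properties of regular graphs}

Each non-terminal hyperarc $B\,y_1\cdots y_k$ of $H_A$ embeds $G_B$ in
$G_A$, sending $i$ to $y_i$. A \emph{copy of $B$ in $G_A$} is an
embedding $w:G_B\to G_A$ obtained by composing a sequence of these; the
empty sequence gives the identity. For a function $g$ on the vertices
of $G_A$, put
\[
  g[w]=\bigl(g(w(1)),\dots,g(w(\rho(B)))\bigr).
\]
Two facts follow directly from the definition of rewriting.
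\begin{itemize}
\item[(P1)] Each non-input vertex of $G_A$ is $w(x)$ for a unique copy
  $w$ and a unique inner vertex $x$ of its rule. The vertices $w(i)$
  are inputs of $G_A$ or were created before $w(x)$.
\item[(P2)] If $v$ is a non-input vertex of $G_B$, then $w(v)$ is a
  non-input vertex with the same colours, and the arcs leaving $w(v)$
  are exactly the images of the arcs leaving $v$.
\end{itemize}
For (P2), note that $w(v)$ is created inside the copy, so no rewriting
step outside the copy involves it.

\begin{definition}
A \emph{table} $F$ over a set $D$ assigns a map
$F_x:D^{\rho(A)}\to D$ to each inner vertex $x$ of each rule $H_A$. For
$t\in D^{\rho(A)}$, it defines a function $F_A^t$ on the vertices of
$G_A$ by
\begin{equation}\label{eq:rec}
  F_A^t(i)=t_i,\qquad F_A^t(w(x))=F_x\bigl(F_A^t[w]\bigr).
\end{equation}
For the axiom, $t$ is empty and we write $F_Z$.
\end{definition}

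By (P1), this recursion has exactly one solution. For every copy $w$ of
$B$ in $G_A$ we have
\begin{equation}\label{eq:self}
  F_A^t\circ w=F_B^{t'},\qquad\text{where } t'=F_A^t[w],
\end{equation}
because the left side satisfies the recursion that defines the right
side.

\begin{lemma}\label{lem:colour}
Given a table $F$ over a finite set and a set $E$ of pairs $(x,t)$, one
can compute a colouring whose new colour marks exactly the vertices
$w(x)$ of $G_Z$ with $(x,F_Z[w])\in E$.
\end{lemma}

\begin{proof}
Take as non-terminals the pairs $(A,t)$ with $t\in D^{\rho(A)}$. The
rule of $(A,t)$ is $H_A$ with two changes. Each non-terminal hyperarc
$B\,y_1\cdots y_k$ is relabelled $(B,(F_A^t(y_1),\dots,F_A^t(y_k)))$,
and each inner vertex $x$ with $(x,t)\in E$ gets the new colour. By
\eqref{eq:self} and induction on depth, each copy $w$ of $B$ is now
produced by the non-terminal $(B,F_Z[w])$.
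\end{proof}

\subsection{Probabilistic regular graphs}

\begin{definition}
A \emph{\phr} is a grammar with a rational weight in $[0,1]$ for each
arc label, such that every vertex of $G_Z$ has finitely many outgoing
arcs, of total weight $1$. A vertex $v_0$ of $H_Z$ is designated as
initial.
\end{definition}

In-degrees may be infinite. Let $p(v,u)$ be the total weight of the
arcs from $v$ to $u$. This makes $G_Z$ a Markov chain. Since every
non-terminal has a copy in $G_Z$, (P2) shows that $p(v,\cdot)$ is a
finitely supported distribution for each non-input vertex $v$ of each
$G_A$. We call a vertex \emph{absorbing} if it has a loop of
weight~$1$.

For an inner vertex $x$ of $H_A$, both $p(x,\cdot)$ and the colours of
$x$ in $G_A$ are computable. For the former, rewrite $H_A$ until the
arcs leaving $x$ have total weight $1$. For the latter, repeat the
following until nothing changes: if a rule contains
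$B\,y_1\cdots y_k$ and input $i$ of $H_B$ has some colour, give that
colour to $y_i$.

\begin{example}\label{ex:run}
Here is the running example of~\cite{BM}, with loops added at its dead
ends. The rule $H_Z$ has a hyperarc $A\,v_0v_1$, and $v_1$ is
absorbing. The rule $H_A$ has inputs $1,2$, inner vertices
$x,y,\top,\bot$, a hyperarc $A\,xy$, and arcs
\[
  1\xrightarrow{1/2}2,\quad 1\xrightarrow{1/2}x,\quad
  y\xrightarrow{1/2}\top,\quad y\xrightarrow{1/4}\bot,\quad
  y\xrightarrow{1/4}1 .
\]
The vertices $\top$ and $\bot$ are absorbing. Only $\top$ has colour
$V_2$, and all vertices but $\bot$ have colour $V_1$.
\end{example}

\section{Verification of probabilistic regular graphs}

\subsection{Markov chains and PCTL}

For sets of vertices $V,V_1,V_2$, let $\prob(v\models\Next V)$ be the
probability that the chain started at $v$ is in $V$ after one step. Let
$\prob(v\models V_1\Until V_2)$ be the probability that it visits $V_2$
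and stays in $V_1$ before its first such visit. PCTL formulae are
\[
  \varphi::=\mathtt{tt}\mid V\mid\neg\varphi\mid\varphi\wedge\varphi
  \mid\Next^{\sim\theta}\varphi\mid\varphi\Until^{\sim\theta}\varphi ,
\]
where $V$ is a colour, ${\sim}\in\{<,\le,\ge,>\}$, and $\theta\in[0,1]$
is rational. Identifying a formula with the set of vertices that
satisfy it, $\Next^{\sim\theta}\varphi$ holds at $v$ if
$\prob(v\models\Next\varphi)\sim\theta$, and likewise for $\Until$. We
abbreviate $\mathtt{tt}\Until^{\sim\theta}\varphi$ to
$\Ev^{\sim\theta}\varphi$. A formula is \emph{qualitative} if all its
thresholds are $0$ or $1$.

\subsection{Qualitative model checking}

\begin{theorem}\label{th:quali}
Given a \phr{} and a qualitative PCTL formula $\varphi$, one can
compute a colouring in which a new colour marks exactly the vertices
satisfying $\varphi$. In particular, it is decidable whether $\varphi$
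holds at $v_0$, and whether it holds at every vertex.
\end{theorem}

We need the following statement. It is proved in
Section~\ref{sec:comp}, independently of Theorem~\ref{th:quali}.

\begin{proposition}\label{prop:table}
For a \phr{} and colours $V_1,V_2$, there is a table $\Phi$ over
$[0,\infty)$ such that:
\begin{itemize}
\item[(a)] $\Phi_x(t)=a_x+\sum_i b_{x,i}t_i$, with non-negative
  coefficients whose sum is at most $1$;
\item[(b)] $\Phi_Z(v)=\prob(v\models V_1\Until V_2)$ for every vertex
  $v$ of $G_Z$;
\item[(c)] whether $\Phi_x(t)\sim\theta$ is decidable from the grammar,
  the colours, $x$, and rational $t$ and $\theta$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:quali}]
By induction on $\varphi$, we may assume that its immediate subformulae
are colours. By (P2) the colours of $w(x)$ depend only on $x$, so atoms
and Boolean connectives are handled by colouring inner vertices
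directly.

Let $\varphi=\Next^{\sim\theta}V$. Let $F_x$ be the constant $1$ if $x$
has colour $V$, and the constant $0$ otherwise, so that $F_Z$ is the
indicator of $V$. For a copy $w$ of $A$ and $t=F_Z[w]$, (P2) and
\eqref{eq:self} give
\[
  \prob(w(x)\models\Next V)=\sum_u p(x,u)\,F_A^t(u).
\]
The right side is computable from $(x,t)$, so Lemma~\ref{lem:colour}
applies.

Let $\varphi=V_1\Until^{\sim\theta}V_2$. Define a rounding map by
$r(0)=0$, $r(1)=1$, and $r(s)=\frac12$ for $0<s<1$. By (a), for
$t\in[0,1]^k$ the number $\Phi_x(t)$ is a convex combination of
$0,1,t_1,\dots,t_k$ with fixed weights. It equals $0$ (respectively
$1$) exactly when all the terms of positive weight do. Therefore
\[
  r(\Phi_x(t))=r\bigl(\Phi_x(r(t_1),\dots,r(t_k))\bigr).
\]
Let $F$ be the table over $\{0,\frac12,1\}$ with $F_x=r\circ\Phi_x$,
which is computable by (c). The identity says that $r\circ\Phi_Z$
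satisfies the recursion~\eqref{eq:rec} for $F$, so $F_Z=r\circ\Phi_Z$.
As $\theta\in\{0,1\}$, rounding does not affect comparison with
$\theta$. By (b), $w(x)$ satisfies $\varphi$ if and only if
$F_x(F_Z[w])\sim\theta$, and Lemma~\ref{lem:colour} applies again.

The two decision problems are solved by inspecting the colours of
$v_0$, or of all inner vertices, in the final grammar.
\end{proof}

\subsection{Probability computation}\label{sec:comp}

\subsubsection{Preliminaries and notation}

Fix colours $V_1$ and $V_2$. A function $g$ from the vertices of $G_A$
to $[0,\infty)$ is \emph{harmonic} at a non-input vertex $v$ if
\begin{equation}\label{eq:harm}
  g(v)=\begin{cases}
    1 & \text{when } v\in V_2,\\
    \sum_u p(v,u)\,g(u) & \text{when } v\in V_1\setminus V_2,\\
    0 & \text{otherwise.}
  \end{cases}
\end{equation}

Let $t\in[0,\infty)^{\rho(A)}$. Walk in $G_A$ from $v$ according to
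$p$, and stop on first being at an input or outside $V_1\setminus V_2$.
The walk earns $t_i$ if it stops at input $i$, and $1$ if it stops at a
non-input vertex of $V_2$. In all other cases, including when it never
stops, it earns $0$. Let $f_A^t(v)$ be the expected gain. Since $G_Z$
has no input, $f_Z(v)=\prob(v\models V_1\Until V_2)$. The next fact is
the usual minimum principle~\cite[Section 4.2]{Nor}.

\begin{lemma}\label{lem:min}
$f_A^t$ is the least non-negative function that equals $t$ on the
inputs of $G_A$ and is harmonic at all other vertices.
\end{lemma}

\begin{proof}
Conditioning on the first step shows that $f_A^t$ is such a function.
If $g$ is another, the expected gain earned within $n$ steps from $v$
is at most $g(v)$, by \eqref{eq:harm} and induction on $n$. Let $n$
tend to infinity.
\end{proof}

For an inner vertex $x$ of $H_A$, define
\[
  \Phi_x(t)=f_A^t(x)=a_x+\sum_i b_{x,i}\,t_i ,
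\]
where $a_x$ is the probability that the walk from $x$ stops at a
non-input vertex of $V_2$, and $b_{x,i}$ the probability that it stops
at input $i$.

\subsubsection{Computation of $\prob(v_0\models V_1\Until V_2)$}

Call a table $F$ over $[0,\infty)$ \emph{harmonic} if each $F_x$ is
affine with non-negative coefficients and, for all $A$ and all
$t\ge0$, the function $F_A^t$ is harmonic at the finitely many inner
vertices of $H_A$.

\begin{theorem}\label{th:least}
The table $\Phi$ is harmonic. For every harmonic table $F$, every $A$
and every $t\ge0$,
\[
  f_A^t=\Phi_A^t\le F_A^t .
\]
\end{theorem}

\begin{proof}
Let $w$ be a copy of $B$ in $G_A$, and $x$ an inner vertex of $H_B$. By
(P2), the walk from $w(x)$ is the image of the walk from $x$ in $G_B$,
up to the time when the latter stops. If the latter stops at input $i$,
the former is then at $w(i)$. In all other cases they earn the same
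amount. The strong Markov property gives
\[
  f_A^t(w(x))=a_x+\sum_i b_{x,i}\,f_A^t(w(i))=\Phi_x\bigl(f_A^t[w]\bigr).
\]
This is the recursion \eqref{eq:rec}, so $f_A^t=\Phi_A^t$. By
Lemma~\ref{lem:min}, $\Phi$ is harmonic.

Now let $F$ be a harmonic table. By \eqref{eq:self},
$F_A^t\circ w=F_B^{t'}$ for some $t'\ge0$, and this function is
harmonic at $x$. By (P2), $F_A^t$ is harmonic at $w(x)$. By (P1), it is
thus harmonic at every non-input vertex, and Lemma~\ref{lem:min} gives
$f_A^t\le F_A^t$.
\end{proof}

\begin{theorem}\label{th:approx}
Given a \phr, colours $V_1,V_2$ and a rational $\theta$, it is
decidable whether $\prob(v_0\models V_1\Until V_2)\sim\theta$. Given a
rational $\lambda>0$, one can compute a rational interval of length at
most $\lambda$ that contains this probability.
\end{theorem}

\begin{proof}
We decide, more generally, whether $f_A^t(v)\sim\theta$ for a given
vertex $v$ of $G_A$ and rational $t\ge0$. Regard the finitely many
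coefficients of an affine table $F$ as real unknowns. For any given
vertex $u$, unwinding \eqref{eq:rec} writes $F_A^t(u)$ as a polynomial
in these unknowns and in $t$. Hence ``$F$ is harmonic'' is a
first-order formula over the reals, which we can compute. By
Theorem~\ref{th:least},
\[
  f_A^t(v)\le\theta\iff
  \exists F\,\bigl(F\text{ is harmonic and }F_A^t(v)\le\theta\bigr),
\]
and the same holds with $<$ on both sides. Tarski's theorem decides
these sentences, and $>$ and $\ge$ are their negations. Bisection of
$[0,1]$ gives the interval.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:table}]
The coefficients of $\Phi_x$ are probabilities of disjoint events,
which gives (a). Part (b) is the equality $f_Z=\Phi_Z$ of
Theorem~\ref{th:least}. Part (c) was just proved, since
$\Phi_x(t)=f_A^t(x)$.
\end{proof}

\begin{remark}
By Theorem~\ref{th:quali}, $V_1$ and $V_2$ may be replaced in
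Theorem~\ref{th:approx} by any qualitative formulae. One can also
recover a polynomial system in the style of~\cite[Theorem 3.4]{BM}.
Both sides of \eqref{eq:harm} for $F_A^t$ are affine in $t$, so it
suffices to equate their coefficients. The coefficients of $\Phi$ are
the least non-negative solution, because $\Phi_x(t)\le F_x(t)$ for all
$t\ge0$.
\end{remark}

\begin{example}
In Example~\ref{ex:run}, harmonicity gives $\Phi_y(t)=\frac12+\frac14t_1$
and
\[
  \Phi_x(t)=\tfrac12\Phi_y(t)+\tfrac12\Phi_x\bigl(\Phi_x(t),\Phi_y(t)\bigr).
\]
The walk from $x$ cannot stop at input $2$, so $\Phi_x(t)=a+bt_1$ with
$b=\frac18+\frac12b^2$ and $a=\frac14+\frac12a(1+b)$. Thus
$b=1-\frac{\sqrt3}2$ and $a=\frac1{\sqrt3}$. The probability $q$ at
$v_0$ satisfies $q=\frac12(a+bq)$, so $q=\frac23(2\sqrt3-3)$, the value
found in~\cite{BM}.
\end{example}

\subsection{Undecidability of quantitative model checking}

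Let $\green$ and $\test$ be colours, and put
\[
  \varphi_0=\neg\,\Ev^{>0}\bigl(\test\wedge\Ev^{\ge1/2}\green
  \wedge\Ev^{\le1/2}\green\bigr).
\]

\begin{theorem}\label{th:undec}
Given a \phr, it is undecidable whether $\varphi_0$ holds at $v_0$, and
also whether it holds at every vertex. This remains true for grammars
that have one non-terminal besides the axiom and generate a graph of
bounded degree.
\end{theorem}

\begin{proof}
Let $(\alpha_i,\beta_i)_{1\le i\le n}$ be an instance of Post's problem
over the digits $\{1,2\}$. Write $0.\alpha$ for the decimal fraction
with digit string $\alpha$. Since the digit $0$ is not used, $0.\alpha$
determines $\alpha$.

The rule $H_Z$ has a hyperarc $A\,x_0y_0v_0$, where $x_0$ and $y_0$ are
absorbing and only $y_0$ is green. The rule $H_A$ has three inputs,
written $x,y,z$, and two absorbing inner vertices $\top,\bot$, of which
only $\top$ is green. For each $i$ it also has inner vertices
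$x_i,y_i,z_i,s_i$, with $s_i$ coloured $\test$, and a hyperarc
$A\,x_iy_iz_i$. The other arcs are as follows, with one label for each
weight used:
\begin{center}
\begin{tabular}{c|l}
source & targets and weights\\ \hline
$x_i$ & $x$ with $10^{-|\alpha_i|}$, \ $\top$ with $0.\alpha_i$, \
        $\bot$ with the remaining weight\\
$y_i$ & $y$ with $10^{-|\beta_i|}$, \ $\bot$ with $0.\beta_i$, \
        $\top$ with the remaining weight\\
$s_i$ & $x_i$ and $y_i$, each with $\frac12$\\
$z$   & $s_1,z_1,\dots,s_n,z_n$, each with $\frac1{2n}$
\end{tabular}
\end{center}
The remaining weights are at least $0.7$. The vertex $v_0$ and each
copy of a $z_i$ receive their outgoing arcs exactly once, as the third
input of $A$. So this is a \phr, and its graph has bounded degree.
Every test vertex is reachable from $v_0$, through the arcs in the last
row.

Let $P(v)$ be the probability of reaching a green vertex from $v$. Then
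$P(x_0)=1-P(y_0)=0$, and in each copy of $A$,
\[
  P(x_i)=0.\alpha_i+10^{-|\alpha_i|}P(x),\qquad
  1-P(y_i)=0.\beta_i+10^{-|\beta_i|}\bigl(1-P(y)\bigr).
\]
Test vertices correspond to non-empty sequences $i_1,\dots,i_m$: follow
the hyperarcs numbered $i_1,\dots,i_{m-1}$, and take $s_{i_m}$ in the
copy reached. Put $\alpha=\alpha_{i_m}\cdots\alpha_{i_1}$ and
$\beta=\beta_{i_m}\cdots\beta_{i_1}$. By induction on $m$, in that copy
$P(x_{i_m})=0.\alpha$ and $P(y_{i_m})=1-0.\beta$. Hence
\[
  P(s_{i_m})=\tfrac12+\tfrac12\,(0.\alpha-0.\beta),
\]
which equals $\frac12$ exactly when $\alpha=\beta$. Thus $\varphi_0$
fails at $v_0$ if the instance has a solution, and holds at every
vertex if it has none.
\end{proof}

\section{Conclusion}

For \phr s with rational weights and finite out-degree, the two
positive results of~\cite{BM} follow from one fact: until probabilities
are given by the least harmonic table. The proof uses only that a
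vertex created inside a copy receives all its arcs and colours from
that copy, which is why infinite in-degree costs nothing. Tables also
locate the limit of decidability. Comparison with $0$ or $1$ needs only
three values per input, and these can be stored in the non-terminals.
Comparison with $\frac12$ can depend on every digit of the input
values, and those digits can encode Post's problem.

\end{document}
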